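# Cholesky Cutting Surfaces and the Limits of Compact Relaxations for Quadratic Programs with On-Off Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a small conic formulation can approximate the convex envelope of a positive definite quadratic form in $n$ variables with on-off constraints. If the matrix has condition number $\kappa$, the simplest perspective relaxation underestimates the envelope by a factor of at most $\kappa$. For the constraints $0\le x\le z$, we prove that this is optimal in the worst case for every $\kappa$. For large $n$, the factor $(1-\varepsilon)\kappa$ requires semidefinite formulations of size $2^{n^\gamma}$, where $\gamma>0$ depends only on $\varepsilon$.

The answer changes when the continuous variables are unbounded. A formulation of size $O(n^2)$ then achieves the factor $n\sqrt\kappa$. In the worst case, size times factor is at least $\kappa^{1/2-\varepsilon}$ for all sufficiently large $\kappa\le 2^{n^\gamma}$. In the same unbounded setting, second-order cone cuts obtained from Cholesky factorizations, and selected by sorting, achieve the factor $n$ for every matrix. None of the lower bounds uses a complexity assumption.

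## 1 Introduction

Let $Q$ be a positive definite matrix of order $n$, and consider the mixed-integer sets

$$X=\{(x,z,v)\in\mathbb R^n\times\{0,1\}^n\times\mathbb R \mid v\ge x^TQx,\ 0\le x\le z\},\tag{1}$$

$$X_\infty=\{(x,z,v)\in\mathbb R^n\times\{0,1\}^n\times\mathbb R \mid v\ge x^TQx,\ x_j(1-z_j)=0\ \ \forall j\}.\tag{2}$$

The first is the usual model in portfolio selection with cardinality limits, and the second is the usual model in sparse regression. The bounds available to a branch-and-bound method depend on how well their convex hulls are approximated.

For diagonal $Q$, the perspective reformulation gives both hulls [6, 10]. For other matrices, it can be applied to a diagonal part of $Q$ [6, 25]. Jeon, Linderoth and Miller [13] sought a nonseparable extension that uses only second-order cones. They split off $2\times2$ blocks, diagonalize each block with its Cholesky factor, and derive four cutting surfaces. Later work gave stronger relaxations from rank-one terms [1] and pairs of variables [12]. Exact descriptions are also known, but they are exponentially large in general [4, 23]. Our goal is to find out how much any compact extension of the perspective reformulation can guarantee.

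**Definition 1.1.** Let $Z$ be $X$ or $X_\infty$, and let $\alpha\ge1$. A convex set $\mathcal R\supseteq Z$ is an *$\alpha$-relaxation* of $Z$ if

$$(x,z,v)\in\mathcal R\quad\Longrightarrow\quad (x,z,\alpha v)\in\operatorname{clconv}(Z).$$

It has *size* $r$ if it is the projection of a set defined by linear equations and a linear matrix inequality of order $r$.

When $v$ is minimized subject to side constraints on $(x,z)$, an $\alpha$-relaxation gives at least $1/\alpha$ times the bound given by the hull. A linear inequality adds 1 to the size, and a second-order cone of dimension $k$ adds $k$. The formulation may depend on $Q$ in any way, and need not be efficiently constructible. Writing $\kappa$ for the condition number of $Q$, we obtain three results.

1. **For $X$, the perspective relaxation has the best worst-case factor.** It is a $\kappa$-relaxation of size $O(n)$. For every $\kappa$ and all large $n$, there is a matrix for which the factor $(1-\varepsilon)\kappa$ requires size $2^{n^\gamma}$, with $\gamma=\gamma(\varepsilon)>0$. The same holds for $X_\infty$ when $\kappa$ is fixed (Theorem 5.1).

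2. **For $X_\infty$ and ill-conditioned matrices, the best exponent of $\kappa$ is $1/2$.** There is always an $n\sqrt\kappa$-relaxation of size $O(n^2)$ (Theorem 2.2). For sufficiently large $\kappa\le2^{n^\gamma}$, some matrix forces $r\alpha\ge\kappa^{1/2-\varepsilon}$ (Theorem 4.1). The best worst-case product of size and factor is therefore $\kappa^{1/2+o(1)}$ when $n^{\omega(1)}\le\kappa\le2^{n^{o(1)}}$.

3. **For $X_\infty$, cutting surfaces remove the dependence on $\kappa$.** Two inequalities of [13], extended to the full Cholesky factor and to all orderings of the variables, give an $n$-relaxation. To obtain this factor at a given point, it suffices to check the ordering that sorts $z$ (Theorem 2.1). By the second result, there are matrices on which every relaxation of polynomial size has factor $2^{n^{\Omega(1)}}$.

The individual inequalities in the third result are rank-one inequalities of Atamtürk and Gómez [1]. Wei and Küçükyavuz [24] apply them to one fixed Cholesky factor, and sorted orderings appear in the work of Liu et al. [17] on Stieltjes matrices. What we add is a guarantee for all positive definite matrices.

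The closest lower bound that we know is due to Lin, Mirrokni and Woodruff [16]. Under a small-set expansion hypothesis, they exclude polynomial-time algorithms for sparse least squares with support overhead $O(\kappa^{1-\varepsilon})$. Our bounds concern formulations and are unconditional. They use the connection between semidefinite size and sums of squares found by Lee, Raghavendra and Steurer [15]. That connection recently gave exponential bounds for constraint satisfaction [14, 19] and matching [18]. Our main work is to construct matrices $Q$ for which it gives the correct dependence on $\kappa$.

Section 2 presents the three relaxations. Section 3 proves the form of the connection with sums of squares that we need. Sections 4 and 5 contain the lower bounds and are independent of each other.

We write $e$ for the all-ones vector, $e_i$ for a unit vector, $[k]=\{1,\dots,k\}$, and $z(T)=\sum_{j\in T}z_j$. Unless stated otherwise, norms are Euclidean and expectations are uniform.

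## 2 Three Relaxations

### 2.1 The Perspective Relaxation

Let $\lambda$ be the least eigenvalue of $Q$. The relaxation of Frangioni and Gentile [6] is

$$v\ge x^T(Q-\lambda I)x+\lambda e^Tt,\qquad t_jz_j\ge x_j^2\ \ \forall j,\qquad t\ge0,\qquad z\in[0,1]^n,\tag{3}$$

with $0\le x\le z$ added in the case of $X$. Its factor follows from standard independent rounding.

**Proposition 2.1.** *System (3) defines a $\kappa$-relaxation of size $O(n)$, for both $X$ and $X_\infty$.*

*Proof.* Validity follows by taking $t_j=x_j^2$. Given a solution of (3), switch on each variable $j$ independently with probability $z_j$, and give it the value $x_j/z_j$ when it is on. The random point satisfies the on-off constraints and has mean $(x,z)$. The expected value of the quadratic form is

$$x^TQx+\sum_{j:z_j>0}Q_{jj}x_j^2(1/z_j-1)\le\kappa v,$$

because $Q_{jj}\le\kappa\lambda$. □

### 2.2 Cholesky Cutting Surfaces

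Fix an ordering $\pi$ of the variables and number them in that order. Write $Q=MM^T$ with $M$ lower triangular, and put $y=M^Tx$. Let $\mathcal C_\pi$ be the set of $(x,z,v)$ with $z\in[0,1]^n$ for which some $t$ satisfies

$$v\ge e^Tt,\qquad t_j\ge y_j^2,\qquad t_j(z_j+\dots+z_n)\ge y_j^2\quad\forall j.\tag{4}$$

Since $y_j$ involves only $x_j,\dots,x_n$, the choice $t_j=y_j^2$ shows that $X_\infty\subseteq\mathcal C_\pi$. For $n=2$, the last constraints in (4) are (Ineq 4) and (Ineq 1) of [13].

Lemma 2.1 supplies points of the hull. It uses the threshold rounding familiar from the Lovász extension.

**Lemma 2.1.** *Suppose that $1\ge z_1\ge\dots\ge z_n\ge0$, and that $y_j=0$ whenever $z_j=0$. If $v\ge\sum_{j:z_j>0}y_j^2/z_j$, then $(x,z,v)\in\operatorname{conv}(X_\infty)$.*

*Proof.* Draw $u$ uniformly from $(0,1)$. Set $(\hat y_j,\hat z_j)=(y_j/z_j,1)$ if $u\le z_j$, and $(\hat y_j,\hat z_j)=(0,0)$ otherwise. The support of $\hat z$ is an initial segment of $[n]$. As $M^{-T}$ is upper triangular, $\hat x=M^{-T}\hat y$ vanishes outside that segment. The pair $(\hat x,\hat z)$ takes finitely many values and has mean $(x,z)$. Finally, $\mathbb E\,\hat x^TQ\hat x=\mathbb E\|\hat y\|^2=\sum_{j:z_j>0} y_j^2/z_j$. □

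**Theorem 2.1.** *If $(x,z,v)\in\mathcal C_\pi$ for an ordering $\pi$ that sorts $z$ in nonincreasing order, then $(x,z,nv)\in\operatorname{conv}(X_\infty)$. Hence $\bigcap_\pi\mathcal C_\pi$ is an $n$-relaxation of $X_\infty$ for every $Q\succ0$.*

*Proof.* In this ordering, (4) gives $y_j^2\le nz_jt_j$. Thus $y_j=0$ when $z_j=0$, and $\sum_{j:z_j>0} y_j^2/z_j\le nv$. Apply Lemma 2.1. □

One sort and one Cholesky factorization therefore either produce a violated system (4) or certify that $(x,z,nv)$ is in the hull.

### 2.3 A Compact Relaxation

Write $\|x\|_Q=(x^TQx)^{1/2}$. The next relaxation has a symmetric matrix variable $W$, which stands for the normalized product $xx^T/\|x\|_Q^2$:

$$\begin{pmatrix}v&x^T\\x&W\end{pmatrix}\succeq0,\qquad \|We_i\|_Q\le\sqrt{(Q^{-1})_{ii}}\;z_i\ \ \forall i,\qquad z\in[0,1]^n.\tag{5}$$

**Theorem 2.2.** *For every $Q\succ0$, system (5) defines an $\alpha$-relaxation of $X_\infty$ of size $O(n^2)$, where*

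$$\alpha=\sum_{i=1}^n\sqrt{Q_{ii}(Q^{-1})_{ii}}\le n\sqrt\kappa .$$

*Proof.* For a point of $X_\infty$, take $W=xx^T/\|x\|_Q^2$, or $W=0$ if $x=0$. Then (5) holds because $|x_i|\le\sqrt{(Q^{-1})_{ii}}\,\|x\|_Q\,z_i$.

Now take a solution of (5), sort $z$, and let $m_j$ be column $j$ of the corresponding factor $M$. The matrix inequality gives

$$y_j^2\le v\,m_j^TWm_j\le v\sum_{i\ge j}|M_{ij}|\,|m_j^TWe_i|.$$

If $z_i=0$, then $We_i=0$. Hence $y_j=0$ whenever $z_j=0$. Using $z_j\ge z_i$ for $j\le i$, and then Cauchy–Schwarz, we obtain

$$\sum_{j:z_j>0}\frac{y_j^2}{z_j}\le v\sum_{i:z_i>0}\frac1{z_i}\sum_j|M_{ij}|\,|m_j^TWe_i|\le v\sum_{i:z_i>0}\frac{\sqrt{Q_{ii}}\,\|We_i\|_Q}{z_i}\le\alpha v.$$

Lemma 2.1 completes the proof. □

## 3 From Small Relaxations to Sums of Squares

We use the standard factorization theorem [8]; see also [19, Theorem 2.4]. Suppose that $\mathcal R$ has size $r$, that $\xi_a$ are finitely many points of $\mathcal R$, and that $g_b$ are finitely many affine functions nonnegative on $\mathcal R$. Then there are positive semidefinite matrices $U_a,W_b$ of order $r+1$ with $g_b(\xi_a)=\operatorname{tr}(U_aW_b)$.

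Our points are indexed by *pointer vectors* $a\in[L]^s$, and our functions by *tables* $b\in\{\pm1\}^{s\times L}$. Put $b_a=(b_{1,a_1},\dots,b_{s,a_s})$. For $\zeta\in\{\pm1\}^s$, put $\zeta^S=\prod_{i\in S}\zeta_i$.

Lemma 3.1 is a version of the principle behind [14, 15, 18, 19], and like [14, 15] it works with matrix square roots. The bounds stated in [14, 19] apply noise to $f$, which would erase the very small margin available in Section 4. We therefore include a proof.

**Lemma 3.1.** *Let $w$ be a positive integer, $L=2w^4$, and $f:\{\pm1\}^s\to[0,\Lambda]$. Suppose that $\mathcal R$, $\xi_a$ and $g_b$ are as above, and that $g_b(\xi_a)=f(b_a)$ for all $a,b$. Then there is a matrix $\Gamma\succeq0$, indexed by the subsets of $[s]$, such that*

$$f(\zeta)=\sum_{S,T}w^{-|S|-|T|}\,\Gamma_{S,T}\,\zeta^S\zeta^T,\qquad|\Gamma_{S,T}|\le12r\Lambda.\tag{6}$$

*Proof.* Take a factorization and let $\bar U=\mathbb E\,U_a$. On the range of $\bar U$, replace $U_a$ by $\bar U^{-1/2}U_a\bar U^{-1/2}$ and $W_b$ by $\bar U^{1/2}W_b\bar U^{1/2}$. Then $\mathbb E\operatorname{tr}U_a\le2r$ and $\|W_b\|_F\le\operatorname{tr}W_b=\mathbb E_af(b_a)\le\Lambda$.

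For $k=0,\dots,s$ we construct a block matrix $G^k=(G^k_{S,T})_{S,T\subseteq[k]}\succeq0$. It depends on $a_1,\dots,a_k$ and on rows $k+1,\dots,s$ of $b$. It satisfies $\mathbb E\|G^k\|_F^2\le\Lambda^2$ and

$$\mathbb E\big[W_b\mid b_{i,a_i}=\zeta_i\ (i\le k),\ \text{rows }k+1,\dots,s\big]=\sum_{S,T\subseteq[k]}w^{-|S|-|T|}\zeta^S\zeta^TG^k_{S,T}.\tag{7}$$

Start with $G^0=W_b$. Given $G^k$, fix all its arguments except row $k+1$. Averaging over that row, put $\bar G=\mathbb E\,G^k$ and $\Delta_t=\mathbb E[b_{k+1,t}G^k]$. The matrices $\bar G\pm\Delta_t$ are conditional means of $G^k$, so they are positive semidefinite. For $a_{k+1}=t$, write their positive semidefinite square roots as $R_0\pm R_1$, and define

$$G^{k+1}=\begin{pmatrix}R_0^2&wR_0R_1\\wR_1R_0&w^2R_1^2\end{pmatrix}\succeq0.$$

The second block row and column correspond to the sets containing $k+1$. The identity $(R_0+\zeta_{k+1}R_1)^2=\bar G+\zeta_{k+1}\Delta_t$ shows that (7) is preserved.

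To bound the norm, note that $\bar G=R_0^2+R_1^2$ and $\Delta_t=R_0R_1+R_1R_0$. Thus $\|R_0^2\|_F\le\|\bar G\|_F$. Since $R_0\succeq0$,

$$\|\Delta_t\|_F^2=2\|R_0R_1\|_F^2+2\operatorname{tr}(R_0R_1R_0R_1)\ge2\|R_0R_1\|_F^2.$$

If $u$ is a unit eigenvector of $R_1$ with eigenvalue $\mu$, then $R_0\pm R_1\succeq0$ gives $\|R_0u\|\ge u^TR_0u\ge|\mu|$. Summing over an orthonormal eigenbasis yields $\|R_1^2\|_F^2\le\|R_0R_1\|_F^2$. Hence

$$\|G^{k+1}\|_F^2\le\|\bar G\|_F^2+(w^2+w^4/2)\|\Delta_t\|_F^2.$$

The mean of the right side over $t\in[L]$ is at most $\|\bar G\|_F^2+\sum_t\|\Delta_t\|_F^2$. By Bessel's inequality, this is at most the mean of $\|G^k\|_F^2$ over row $k+1$. This completes the induction.

By Markov's inequality, some $a$ has both $\operatorname{tr}U_a\le6r$ and $\|G^s\|_F\le2\Lambda$. For this $a$, put $\Gamma_{S,T}=\operatorname{tr}(U_aG^s_{S,T})$. Then $\Gamma\succeq0$, and taking the inner product of (7) with $U_a$ gives (6). □

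We also use a padding observation. If $Q$ is a block of a block-diagonal matrix $Q'\succ0$, then fixing the other variables at zero turns an $\alpha$-relaxation for $Q'$ into one for $Q$ of the same size. So it suffices to construct matrices of order at most $n$.

## 4 Lower Bounds for the Set $X_\infty$

This section shows that the exponent $1/2$ in Theorem 2.2 cannot be lowered.

**Theorem 4.1.** *For every $\varepsilon>0$ there are $\gamma>0$ and $\kappa_0$ with the following property. If $\kappa_0\le\kappa\le2^{n^\gamma}$, then there is a matrix $Q\succ0$ of order $n$ and condition number at most $\kappa$ such that every $\alpha$-relaxation of $X_\infty$ of size $r$ satisfies*

$$r\alpha\ge\kappa^{1/2-\varepsilon}.$$

The matrix encodes a flow problem whose supplies are out of balance by one unit, with flows written in binary. Linear algebra detects the imbalance, which gives valid inequalities for $X_\infty$. The flows are so large, however, that an expression of the form (6) can barely detect it.

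Converting an algebraic identity into a linear system by means of pointers is a device from the study of monotone span programs [20]. Other systems whose proofs need large coefficients appear in [7, 11, 21].

### 4.1 The Matrix

Fix an integer $C\ge\max\{6,3/\varepsilon\}$. Throughout, $m$ is sufficiently large in terms of $C$. Put $\ell=\lceil Cm\log_2m\rceil$ and $p=2^\ell$. Then $m^{Cm}\le p\le2m^{Cm}$ and $4\ell+1\le m^2$.

Let $H$ be a 4-regular graph on $m$ vertices with edge expansion bounded below by an absolute positive constant [2]. There is then a constant $\eta>0$ such that, with $d=\lfloor\eta m\rfloor$, deleting at most $8d$ edges leaves a *giant component* with more than $3m/4$ vertices. Indeed, otherwise some union of components would have between $m/4$ and $3m/4$ vertices, contrary to expansion. Orient $H$ along an Euler tour, let $B$ be its vertex-edge incidence matrix, and fix a vertex $o$.

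Introduce a bit $\phi_{j,k}\in\{0,1\}$ for each edge $j$ and $0\le k<\ell$. Introduce a carry $c_{u,k}\in\{-2,-1,0,1\}$ for each vertex $u$ and $0<k<\ell$. Set $c_{u,\ell}=0$, and let $c_{u,0}$ be 1 for $u=o$ and 0 otherwise. Express each bit as an affine function of one sign, and each carry as an affine function of two signs. This uses $s\le m^3$ signs $\zeta_1,\dots,\zeta_s$.

Each residual

$$h_{u,k}=\sum_jB_{uj}\phi_{j,k}+c_{u,k}-2c_{u,k+1}\qquad(0\le k<\ell)$$

is affine in at most eight signs and has absolute value at most 8. The carries telescope and the columns of $B$ sum to zero, so

$$\sum_{u,k}2^kh_{u,k}=1.\tag{8}$$

Let $\nu(\zeta)$ be the number of nonzero residuals. By (8), $1\le\nu\le m^3$.

Take $C'=\lceil2C/\eta\rceil$, $w=m^{7+C'}$ and $L=2w^4$. The coordinates of $x$ are triples $(u,k,\omega)$, where $\omega$ assigns a pointer in $[L]$ to each sign occurring in $h_{u,k}$. Their number is at most $m^{C''}$ for a constant $C''$.

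For a table $b$, let $h^b$ be the vector whose $(u,k,\omega)$ entry is the value of $h_{u,k}$ at the signs that $\omega$ selects from $b$. Let $T_b$ be its support. Define

$$Q=p^{-2}I+\mathbb E_b\,h^b(h^b)^T.\tag{9}$$

Its condition number is at most $1+64m^{C''}p^2\le m^{(2C+1)m}$.

**Lemma 4.1.** *Suppose that $X_\infty$ has an $\alpha$-relaxation of size $r$ for the matrix (9). Put $D=1+sL$ and $\beta=\alpha Dm$. Then $f=\nu-1/\beta$ has a representation (6) with $\Lambda=m^3$.*

*Proof.* For fixed $x$, the number $(h^b)^Tx$ is an affine function of the $sL$ signs in $b$. By Cauchy–Schwarz, its square is at most $D$ times its mean square, and hence at most $Dx^TQx$. It follows that

$$Dv-2(h^b)^Tx+z(T_b)\ge0\quad\text{on }X_\infty.$$

To see this, note that $(h^b)^Tx=0$ if $z(T_b)=0$, and use $2t\le t^2+1$ otherwise. Therefore $g_b=\alpha Dv-2(h^b)^Tx+z(T_b)$ is nonnegative on the relaxation.

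For a pointer vector $a$, let $z^a$ indicate the coordinates $(u,k,\omega)$ for which $\omega$ agrees with $a$. Put $x^a_{u,k,\omega}=2^kz^a_{u,k,\omega}$. Then $z^a(T_b)=\nu(b_a)$, and $(h^b)^Tx^a=1$ by (8). Also $(x^a)^TQx^a\le m/3+1\le m$.

Thus $\xi_a=(x^a/\beta,\,z^a,\,m/\beta^2)$ belongs to $X_\infty$, and $g_b(\xi_a)=\nu(b_a)-1/\beta$. Apply Lemma 3.1. □

### 4.2 A Separating Functional

We now consider functions of a flow $\phi\in\mathbb Z_p^{E(H)}$. Write $\chi_\theta(\phi)=\exp(2\pi\mathrm i\,\theta^T\phi/p)$. For $g=\sum_\theta\hat g(\theta)\chi_\theta$, let $\|g\|_A=\sum_\theta|\hat g(\theta)|$. This norm is submultiplicative.

Let $\mathbb E_u$ denote the mean over the solutions of $B\phi\equiv e_u-e_o\pmod p$. Solutions exist because $H$ is connected. By orthogonality of characters,

$$\mathbb E_u\chi_\theta=\begin{cases}\exp(2\pi\mathrm i(\lambda_u-\lambda_o)/p)&\text{if }\theta=B^T\lambda,\\0&\text{if }\theta\notin\operatorname{im}B^T.\end{cases}\tag{10}$$

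Let $|\theta_j|$ be the distance from $\theta_j$ to 0 in $\mathbb Z_p$. For $t=1,2$, let $\Theta_t$ consist of the $\theta$ with $|\theta_j|\le t\ell$ for all but at most $4td$ edges. Then $\Theta_1-\Theta_1\subseteq\Theta_2$.

For $\theta\in\Theta_2$, let $V(\theta)$ be the giant component formed by the edges with $|\theta_j|\le2\ell$. Following a path in this component and using (10), we find

$$|\mathbb E_u\chi_\theta-\mathbb E_{u'}\chi_\theta|\le 4\pi\ell m/p\le\tau\stackrel{\rm def}{=}4m^3/p\qquad\forall u,u'\in V(\theta).\tag{11}$$

Choose a vertex $u(\theta)\in V(\theta)$. Define a linear functional by $\mathcal L_0(\chi_\theta)=\mathbb E_{u(\theta)}\chi_\theta$ for $\theta\in\Theta_2$, and $\mathcal L_0(\chi_\theta)=0$ otherwise. For real $g$, put

$$\mathcal L(g)=\operatorname{Re}\mathcal L_0(\Psi^2g),\qquad\Psi(\phi)=\prod_j\sin(\pi\phi_j/p)^{2\ell}.$$

The weight $\Psi$ favors flows near $p/2$, where no overflow occurs. It has $\|\Psi\|_A\le1$, and its frequencies satisfy $|\theta_j|\le\ell$ on every edge. In particular, $|\mathcal L(g)|\le\|g\|_A$.

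The second part of the next lemma is an approximate form of Grigoriev's positivity argument [9].

**Lemma 4.2.**

*(i) Suppose that $g$ is real and depends only on a set $J$ of at most $8d$ edges. If $u$ lies in the giant component of $H-J$, then $|\mathcal L(g)-\mathbb E_u(\Psi^2g)|\le\tau\|g\|_A$.*

*(ii) Suppose that each of finitely many real functions $g_S$ depends on at most $4d$ edges. If $\Gamma\succeq0$, then*

$$\sum_{S,T}\Gamma_{S,T}\,\mathcal L(g_Sg_T)\ge-3\tau\sum_{S,T}|\Gamma_{S,T}|\,\|g_S\|_A\|g_T\|_A.$$

*Proof.* (i) Every frequency $\theta$ of $\Psi^2g$ has $|\theta_j|\le2\ell$ outside $J$. Hence $\theta\in\Theta_2$ and $u\in V(\theta)$. Apply (11) term by term.

(ii) Partition $\Theta_1$ into classes modulo $\operatorname{im}B^T$, and choose a representative in each class. If $\theta$ has representative $\theta^0$, put $\rho_\theta=\mathcal L_0(\chi_{\theta-\theta^0})$. Define $N_{\theta,\theta'}=\rho_\theta\overline{\rho_{\theta'}}$ when $\theta$ and $\theta'$ are in the same class, and $N_{\theta,\theta'}=0$ otherwise. The matrix $N$ is Hermitian positive semidefinite.

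We claim that $|\mathcal L_0(\chi_{\theta-\theta'})-N_{\theta,\theta'}|\le3\tau$. For different classes, both terms vanish. Within a class, the three giant components $V(\theta-\theta')$, $V(\theta-\theta^0)$ and $V(\theta'-\theta^0)$ share a vertex $u$. By (10),

$$\mathbb E_u\chi_{\theta-\theta'}=\mathbb E_u\chi_{\theta-\theta^0}\cdot\overline{\mathbb E_u\chi_{\theta'-\theta^0}}.$$

Three applications of (11) prove the claim.

All frequencies of $\Psi g_S$ lie in $\Theta_1$. Expand $\Psi^2g_Sg_T=(\Psi g_S)\overline{(\Psi g_T)}$ in characters, and replace each $\mathcal L_0(\chi_{\theta-\theta'})$ by $N_{\theta,\theta'}$. The sum in (ii) becomes the inner product of $\Gamma$ with a Gram matrix, which is nonnegative. The claim bounds the error of this replacement. □

**Lemma 4.3.** *We have $\mathcal L(1)\ge\frac12m^{-4m}$. Moreover, there is a substitution $\zeta=\zeta(\phi)\in\{\pm1\}^s$ such that each $\zeta_i$ depends on at most four edges, $\|\zeta_i\|_A\le m^4$, and $\mathcal L(\nu)\le m^{39}/p$.*

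*Proof.* The solutions of $B\phi\equiv0$ are invariant under adding $p/2$ to every edge. This shift turns $\Psi^2$ into $\prod_j\cos(\pi\phi_j/p)^{4\ell}$. That function has nonnegative Fourier coefficients, and its constant coefficient is at least $(4\ell+1)^{-2m}$. Since $\mathbb E_o\chi_\theta\in\{0,1\}$, we get $\mathbb E_o\Psi^2\ge m^{-4m}$. Lemma 4.2(i) with $J=\emptyset$ gives the first assertion.

Identify $\mathbb Z_p$ with $\{0,\dots,p-1\}$, and put $F_k(t)=(t\bmod2^k)/2^k$ for $0\le k\le\ell$. As a function on $\mathbb Z_{2^k}$, it has mean below $1/2$. Its coefficient at a frequency $0<|q|\le2^{k-1}$ has modulus

$$\frac1{2^{k+1}|\sin(\pi q/2^k)|}\le\frac1{4|q|}.$$

Thus $\|F_k\|_A\le\ell$. Define

$$\phi_{j,k}=2F_{k+1}(\phi_j)-F_k(\phi_j),$$

$$c_{u,k}=2^{-k}c_{u,0}+\sum_jB_{uj}F_k(\phi_j)-F_k\big(c_{u,0}+(B\phi)_u\big)\qquad(0<k<\ell).\tag{12}$$

The first expression is binary digit $k$ of $\phi_j$. The second is the floor of $2^{-k}c_{u,0}+\sum_jB_{uj}F_k(\phi_j)$, which lies in $(-2,2)$. Both have $A$-norm at most $6\ell$. Each sign is a fixed polynomial of degree at most three in one of them, so $\|\zeta_i\|_A=O(\ell^3)\le m^4$.

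Let $g$ be the indicator of $h_{u,k}\ne0$. It is a 0-1 function of at most eight signs, so $\|g\|_A\le256m^{32}$. It depends only on the four edges at $u$. Choose $u'$ in the giant component that remains when these edges are deleted. Then $u'\ne u$, so under $\mathbb E_{u'}$ the integer $c_{u,0}+(B\phi)_u$ is a multiple of $p$. There are two cases.

1. *The multiple is zero.* The last term in (12) vanishes, and the resulting formula also holds for $k=0$ and $k=\ell$. Substitution gives $h_{u,k}=0$.

2. *The multiple is nonzero.* Then $|(B\phi)_u|\ge p-1$. Two edges enter $u$ and two leave it, so one of them has $|\phi_j-p/2|\ge p/4$. Hence $\Psi\le2^{-\ell}$.

Therefore $\mathbb E_{u'}(\Psi^2g)\le p^{-2}$. Applying Lemma 4.2(i) and summing over $(u,k)$ gives

$$\mathcal L(\nu)\le m\ell\,(p^{-2}+256m^{32}\tau)\le m^{39}/p.\qquad\square$$

### 4.3 Proof of Theorem 4.1

Take the representation of $f=\nu-1/\beta$ from Lemma 4.1, substitute $\zeta(\phi)$, and put $g_S=w^{-|S|}\zeta^S$. The sets of size $k$ have total norm $\sum_{|S|=k}\|g_S\|_A\le(m^7/w)^k=m^{-C'k}$. Since $m^{C'd}\ge p$,

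$$\sum_S\|g_S\|_A\le2,\qquad\sum_{|S|>d}\|g_S\|_A\le1/p.$$

Apply Lemma 4.2(ii) to the terms with $|S|,|T|\le d$, and the bound $|\mathcal L(g)|\le\|g\|_A$ to the others. This gives

$$\mathcal L(f)\ge-12rm^3(12\tau+4/p)\ge-rm^7/p.$$

On the other hand, Lemma 4.3 gives $\mathcal L(f)\le m^{39}/p-m^{-4m}/(2\beta)$. Hence $r\beta\ge p\,m^{-4m}/(4m^{39})$. Since $\beta/\alpha$ is bounded by a polynomial in $m$,

$$r\alpha\ge m^{(C-5)m}.$$

Given a sufficiently large $\kappa$, choose the largest $m$ with $m^{(2C+1)m}\le\kappa$. The matrix (9) then has condition number at most $\kappa$. By maximality, $\kappa\le m^{(2C+2)m}$, so

$$r\alpha\ge\kappa^{1/2-3/(C+1)}\ge\kappa^{1/2-\varepsilon}.$$

The order of the matrix is at most $(\log_2\kappa)^{C''}$. With $\gamma=1/C''$, this is at most $n$. □

## 5 Lower Bounds for the Set $X$

With the bounds $0\le x\le z$, there is no analogue of Theorem 2.2. Even the leading constant in Proposition 2.1 is optimal.

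**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and $n_1$ with the following property. For all $n\ge n_1$ and $\kappa\ge1$, there is a matrix $Q\succ0$ of order $n$ and condition number at most $\kappa$ for which every $\alpha$-relaxation of $X$ with $\alpha\le(1-\varepsilon)\kappa$ has size at least $2^{n^\gamma}$.*

*The same holds for $X_\infty$ if $\gamma$ and $n_1$ may also depend on $\kappa$.*

The matrix will have eigenvalue 1 on a certain subspace and eigenvalue $\kappa$ on its orthogonal complement. The subspace contains a 0-1 vector for each assignment of a constraint system. Yet it is almost orthogonal to every 0-1 vector that is supported on suitable coordinates representing satisfied constraints.

### 5.1 Consistent Functions

Consider variables $a_1,\dots,a_s\in[L]$ and $m$ *scopes*, each consisting of three distinct variables. Put $\Omega=[L]^3$, and let $a|_j\in\Omega$ be the restriction of $a$ to scope $j$. For a set $A\subseteq[m]\times\Omega$ of allowed pairs, let $\nu_A(a)$ be the fraction of $j$ with $(j,a|_j)\notin A$. Call $A$ *far* if $\nu_A(a)\ge1/3$ for every $a$.

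A function $u$ from $[m]\times\Omega$ to a normed space is *consistent* if it satisfies two conditions.

- The total $\sum_\omega u(j,\omega)$ is the same for all $j$.
- For each variable $i$ and value $t$, the sum of $u(j,\omega)$ over the $\omega$ that give $i$ the value $t$ is the same for all scopes $j$ containing $i$. We call this sum the *marginal* of $(i,t)$.

Let $U_K$ be the space of real functions $u(\mathbf j,\boldsymbol\omega)$ on $[m]^K\times\Omega^K$ that are consistent in each pair $(j_i,\omega_i)$ when the other pairs are fixed. Let $\operatorname{bad}(\mathbf j,\boldsymbol\omega)$ be the number of $i$ with $(j_i,\omega_i)\notin A$.

Lemma 5.1 shows that a function in $U_K$ cannot concentrate on one mostly allowed entry for each $\mathbf j$. Passing to vector-valued functions in order to take products is in the spirit of Dinur and Steurer [5].

**Lemma 5.1.** *Let $\rho=1-1/(135L^3)$. If $A$ is far and $u\in U_K$, then*

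$$\sum_{\mathbf j}\max_{\boldsymbol\omega}\,2^{-\operatorname{bad}(\mathbf j,\boldsymbol\omega)}u(\mathbf j,\boldsymbol\omega)^2\le\rho^K\|u\|^2.$$

*Proof.* We first treat $K=1$, allowing values in any normed space. Normalize so that $\mathbb E_j\sum_\omega\|u(j,\omega)\|^2=1$. Let $\omega_j$ attain the maximum for scope $j$, and write the mean of these maxima as $1-\Delta$. Put

$$t_j=\|u(j,\omega_j)\|,\qquad d_j=\sum_{\omega\ne\omega_j}\|u(j,\omega)\|.$$

Let $t_j'=t_j$ if $(j,\omega_j)\notin A$, and $t'_j=0$ otherwise. Then $\mathbb E\,d_j^2\le L^3\Delta$ and $\mathbb E\,(t'_j)^2\le2\Delta$. If $t$ is the norm of the common total, then $|t-t_j|\le d_j$.

Define $a$ by giving each variable a value whose marginal has the largest norm. If $t_j>2d_j$, the values in $\omega_j$ have marginals of norm at least $t_j-d_j>d_j$. All other values of those variables have marginals of norm at most $d_j$, so $a|_j=\omega_j$.

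Each scope violated by $a$ therefore has $t_j\le2d_j$ or $t_j=t_j'$. In both cases $t\le3d_j+t_j'$. Since $A$ is far,

$$t^2/3\le\mathbb E(3d_j+t_j')^2\le22L^3\Delta.$$

Hence $1-\Delta\le\mathbb E\,t_j^2\le2t^2+2\mathbb E\,d_j^2\le134L^3\Delta$. This gives $\Delta\ge1/(135L^3)$, as required.

For $K>1$, fix $\mathbf j'=(j_2,\dots,j_K)$. Regard $u$ as a function of $(j_1,\omega_1)$ with values in $\mathbb R^{\Omega^{K-1}}$, normed by

$$\|g\|=\max_{\boldsymbol\omega'}2^{-\operatorname{bad}(\mathbf j',\boldsymbol\omega')/2}|g(\boldsymbol\omega')|.$$

The case just proved replaces the maximum over $\omega_1$ by a sum and gains a factor $\rho$. Now sum over $\mathbf j'$, and apply induction for each $(j_1,\omega_1)$. □

### 5.2 The Projection

We next hash the functions in $U_K$ into buckets, as in [3], at many different resolutions. A function without large entries then produces entries of very different magnitudes at different resolutions. A 0-1 vector can correlate with only a few of these.

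**Proposition 5.1.** *For every $L$ and $\delta\in(0,1)$ there are constants $k$, $K$ and $C_1$ with the following property. For any $m$ scopes, there are an orthogonal projection $P$ of order at most $C_1m^K$, an integer $n_0\ge1$, and 0-1 vectors $z^a$ for $a\in[L]^s$, with*

$$Pz^a=z^a,\qquad e^Tz^a=n_0.$$

*Moreover, for every far $A$ there is a vector $c\ge0$ such that*

$$\|Pz\|^2\le c^Tz\ \ \text{for all 0-1 vectors }z,\qquad c^Tz^a=n_0\big(\delta+2k\nu_A(a)\big)\ \ \text{for all }a.\tag{13}$$

*Proof.* The integers $R$, $k$ and $K$ will be chosen below. Let $\Sigma$ be the set of all triples $(J,\ell,h)$ with $J\in[K]^k$, $\ell\in[R^2]$, and $h:\Omega^K\to[4]^{R^2}$. Write $h_\ell$ for the first $\ell$ components of $h$.

The coordinates are the tuples $(\mathbf j,J,\ell,h,\tau,\sigma)$ with $\mathbf j\in[m]^K$, $(J,\ell,h)\in\Sigma$, $\tau\in\Omega^k$ and $\sigma\in[4]^\ell$. Define a linear map $\Phi$ by

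$$(\Phi u)(\mathbf j,J,\ell,h,\tau,\sigma)=\sum_{\boldsymbol\omega:\ \boldsymbol\omega_J=\tau,\ h_\ell(\boldsymbol\omega)=\sigma}u(\mathbf j,\boldsymbol\omega).$$

Let $P$ be the orthogonal projection onto $\Phi(U_K)$. The indicator of the event that $\omega_i=a|_{j_i}$ for all $i$ lies in $U_K$. Its image $z^a$ is a 0-1 vector with $n_0=m^K|\Sigma|$ ones.

Fix a far set $A$. Call a coordinate *good* if $\ell>R$ and $(j_{J_t},\tau_t)\in A$ for every $t\in[k]$. Define the seminorm

$$\|x\|_*=\max_S\,|S|^{-1/2}\sum_{i\in S}|x_i|,$$

where $S$ ranges over nonempty sets of good coordinates; it is zero if there are none. It is at most the Euclidean norm of the good part of $x$. We will prove that

$$\|\Phi u\|_*\le(\delta/4)\|\Phi u\|\qquad\forall u\in U_K.\tag{14}$$

Write $\Phi u=\Phi_0u+\Phi_1u$, where $\Phi_1u$ is obtained by averaging over $\sigma$. The two parts are orthogonal. The squared norm of $\Phi_1u$ on level $\ell$ is proportional to $4^{-\ell}$. Therefore $\|\Phi_1u\|_*\le2^{-R}\|\Phi u\|$.

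To treat $\Phi_0$, call $(\mathbf j,J,\tau)$ a *cell*. For each $J$, the cells partition the entries of $u$. Let $g$ be a vector indexed by the entries in one cell, and put $q=4^\ell$. Its image under $\Phi_0$ has entries

$$x_\sigma=\sum_{\boldsymbol\omega}g(\boldsymbol\omega)\big(\mathbf 1[h_\ell(\boldsymbol\omega)=\sigma]-1/q\big).$$

For uniform $h$, the summands are independent and have mean zero. Hence

$$\mathbb E_h\sum_\sigma x_\sigma^2=(1-1/q)\|g\|^2,\qquad\mathbb E_h\sum_\sigma x_\sigma^4\le\|g\|_\infty^2\|g\|^2+3\|g\|^4/q.\tag{15}$$

Scale $u$ so that $|\Sigma|\,\|u\|^2=1$. The first identity then gives $\|\Phi u\|\ge1/2$.

Choose $\beta\in(0,1)$ with $2^\beta\rho<1$. Write $u=u'+u''$, where $u'$ contains the entries with $\operatorname{bad}>\beta K$. We split $\Phi_0u$ into three parts.

1. *The image of $u'$.* For each entry of $u'$, the probability that $J$ selects only allowed pairs is at most $(1-\beta)^k$. By (15), $\|\Phi_0u'\|_*^2\le(1-\beta)^k$.

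2. *The image of $u''$ on the cells where its restriction $g$ has $\|g\|^2<4^{R^2}\|g\|_\infty^2$.* There are at most $L^{3k}$ cells for each $(\mathbf j,J)$. By (15) and Lemma 5.1, this part has squared Euclidean norm at most $4^{R^2}L^{3k}(2^\beta\rho)^K$.

3. *The image $x$ of $u''$ on the remaining cells.* Here the fourth-moment bound in (15) is at most $4\|g\|^4/q$. Put $\psi(t)=\max\{|t|-1,0\}$, so that $\psi(t)\le\min\{|t|,t^4\}$. For $\mu>0$ and $g\ne0$, Cauchy–Schwarz and (15) give

   $$\mathbb E_h\sum_\sigma\psi(\mu x_\sigma)\le\mu^2\|g\|^2\min\{\lambda_\ell,\,4/\lambda_\ell^2\},\qquad\lambda_\ell=\frac{2^\ell}{\mu\|g\|}.$$

   Since $\lambda_\ell$ doubles from one level to the next, these minima sum to at most $4+4/3<6$. Summing over all coordinates gives $\sum_i\psi(\mu x_i)\le6\mu^2/R^2$. Thus $\mu\sum_{i\in S}|x_i|\le|S|+6\mu^2/R^2$ for every $S$. The best choice of $\mu$ yields $\|x\|_*\le5/R$.

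Combining the estimates,

$$\frac{\|\Phi u\|_*}{\|\Phi u\|}\le2^{-R}+\frac{10}R+2(1-\beta)^{k/2}+2\Big(4^{R^2}L^{3k}(2^\beta\rho)^K\Big)^{1/2}.$$

Choose first $R$, then $k$, and then $K$, so that the right side is at most $\delta/4$. These choices depend only on $L$ and $\delta$. This proves (14).

If a 0-1 vector $z$ is supported on good coordinates, (14) gives $\|Pz\|^2\le(\delta^2/16)\,e^Tz$. For an arbitrary 0-1 vector, we obtain

$$\|Pz\|^2\le(\delta^2/8)\,e^Tz+2z(\{i\mid i\text{ is not good}\}).$$

Define the entry of $c$ at $(\mathbf j,J,\ell,h,\tau,\sigma)$ to be

$$\delta-2/R+2\cdot\mathbf 1[\ell\le R]+2\,|\{t\in[k]\mid(j_{J_t},\tau_t)\notin A\}|.$$

Since $\delta-2/R\ge\delta^2/8$, the inequality in (13) holds. Among the ones of $z^a$, a fraction $1/R$ have $\ell\le R$, and the mean number of disallowed pairs is $k\nu_A(a)$. This gives the equation in (13). □

### 5.3 Proof of Theorem 5.1

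We use the following result of Grigoriev [9] and Schoenebeck [22]. There is a constant $\eta>0$ such that, for all large $s$, some system of $m=O(s)$ equations of the form $\zeta_i\zeta_j\zeta_l=\pm1$ has two properties.

- The fraction $\nu(\zeta)$ of violated equations is at least $1/3$ for every $\zeta\in\{\pm1\}^s$.
- Some linear functional $\tilde{\mathbb E}$ satisfies $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}\nu=0$, $|\tilde{\mathbb E}\zeta^S|\le1$ for all $S$, and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le\eta s$.

Take $w=\lceil8^{1/\eta}\rceil$ and $L=2w^4$, and use the scopes of these equations. For a table $b$, let $A_b$ allow $(j,\omega)$ when the three signs that $\omega$ selects from $b$ satisfy equation $j$. Then $\nu_{A_b}(a)=\nu(b_a)$, so $A_b$ is far.

Put $\theta=1$ in the case of $X$, and $\theta=\kappa$ in the case of $X_\infty$. Apply Proposition 5.1 with $\delta=\varepsilon/(2\theta)$, and let $c^b$ be the vector associated with $A_b$. Define

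$$Q=\kappa I-(\kappa-1)P.$$

We claim that the following inequality is valid for the set in question:

$$v/\kappa-2e^Tx+e^Tz+\theta\,(c^b)^Tz\ge0.\tag{16}$$

On both sets, $z^Tx=e^Tx$.

On $X$, we have $v/\kappa\ge\|x\|^2-\|Px\|^2$ and $\|x\|^2\ge2e^Tx-e^Tz$. The convex function $\|Px\|^2$ attains its maximum over the box $[0,z]$ at a 0-1 vector. By (13) and $c^b\ge0$, it is at most $(c^b)^Tz$. This proves (16) for $X$.

On $X_\infty$, the identity $\kappa Q^{-1}=I+(\kappa-1)P$ gives

$$2z^Tx\le x^TQx/\kappa+\kappa z^TQ^{-1}z\le v/\kappa+e^Tz+\kappa\|Pz\|^2,$$

and (16) again follows from (13).

Let $\mathcal R$ be an $\alpha$-relaxation of size $r$ with $\alpha\le(1-\varepsilon)\kappa$. Since $v\ge0$ on $\mathcal R$, inequality (16) shows that

$$g_b=\big((1-\varepsilon)v-2e^Tx+e^Tz+\theta(c^b)^Tz\big)/n_0$$

is nonnegative on $\mathcal R$. The points $\xi_a=(z^a,z^a,n_0)$ lie in $X\subseteq X_\infty$, and

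$$g_b(\xi_a)=2k\theta\,\nu(b_a)-\varepsilon/2.$$

Apply Lemma 3.1 to $f=2k\theta\nu-\varepsilon/2$ with $\Lambda=2k\theta$, and then apply $\tilde{\mathbb E}$ to (6). The terms with $|S|,|T|\le\eta s$ have a nonnegative sum. There are at most $4^s$ other terms, each of absolute value at most $12r\Lambda\,8^{-s}$. Therefore

$$-\varepsilon/2=\tilde{\mathbb E}f\ge-24rk\theta\,2^{-s},\qquad\text{and so}\qquad r\ge\frac{\varepsilon\,2^s}{48k\theta}.$$

The order of $Q$ is $O(s^K)$. For a given large $n$ we may thus take $s=\Omega(n^{1/K})$, and the theorem follows with $\gamma=1/(2K)$. In the case of $X$ we have $\theta=1$, so none of the constants depends on $\kappa$. □

Theorem 5.1 applies in particular to matrix splitting. Suppose that $Q$ is split into a convex remainder and blocks of order $k$, one for each $k$-subset of the variables, and that each block is replaced by its exact hull. By disjunctive programming, the result has size $n^{O(k)}$. Improving the worst-case factor by a fixed percentage therefore requires blocks of order $n^{\Omega(1)}$.

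## 6 Conclusions

For the bounded set $X$, no polynomial-size conic formulation improves the worst-case factor of the perspective relaxation by a fixed percentage. For the unbounded set $X_\infty$, compact formulations can replace $\kappa$ by $n\sqrt\kappa$, and the exponent $1/2$ is optimal in the range of Theorem 4.1. Cholesky cutting surfaces achieve the factor $n$ for $X_\infty$, provided that the ordering is chosen from the point to be separated.

The lower bounds are asymptotic and use specially constructed matrices. They are consistent with the gains reported in [13] for nearly block-diagonal instances. For $X_\infty$, we have not determined the best compact factor when $\kappa$ grows polynomially with $n$. We also do not know whether polynomial size permits some factor that depends on $n$ alone; by Theorem 4.1, such a factor would have to be at least $2^{n^{\Omega(1)}}$.
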